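\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathcal{T}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\Thin}{\mathit{Thin}}
\newcommand{\UPcoUP}{\mathrm{UP}\cap\mathrm{coUP}}

\title{The regular objectives that make\\ non-stochastic tree games determined}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przybyłko proved that non-stochastic tree games are determined under deterministic strategies when the objective is recognised by a game automaton. He asked which regular objectives guarantee such determinacy. We answer this question for arenas that may contain silent moves, as in his partial results.

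A regular language guarantees determinacy if and only if it is recognised by a \emph{staircase automaton}. This is a nondeterministic parity automaton whose transitions are listed so that it can be complemented by pairing the right half of each transition with the left half of the next one. Staircase automata are strictly more expressive than game automata. They still give finite memory strategies, and the winner on a finite arena can still be decided in $\UPcoUP$. Whether an alternating tree automaton defines an objective that guarantees determinacy is decidable in doubly exponential time.
\end{abstract}

\section{Introduction}

Mio \cite{Mio} introduced tree games, also called branching games, to give a semantics to a probabilistic $\mu$-calculus. Besides the vertices of the two players, their arenas have branching vertices, at which the play continues in two independent copies. The outcome is a tree. A player who acts in one copy does not see what happens in the other. Hence even a very simple objective can encode matching pennies, and then neither player has a deterministic winning strategy.

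Przybyłko \cite[Theorem~1]{Prz14} showed that this does not happen in non-stochastic games whose objective is recognised by a \emph{game automaton} \cite{DFM}. Such games are determined, and the winner can be decided in $\UPcoUP$. He also gave a local pattern in the objective that yields an undetermined game \cite[Theorem~2]{Prz14}, and he asked for a characterisation of the regular objectives that guarantee determinacy. Przybyłko and Skrzypczak \cite{PS} later showed that regular objectives do not guarantee determinacy even under mixed strategies, and studied the complexity of computing values. The thesis \cite{Prz19} develops both lines of work, also in the presence of random vertices. To our knowledge, game automata have remained the most general known sufficient condition for determinacy under deterministic strategies, and the characterisation problem has remained open. For concurrent games on graphs, Bordais, Bouyer and Le~Roux \cite{BBL} solved a complementary problem, in which one restricts the local interactions and not the objective.

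\paragraph{Our contribution.}
We extend Przybyłko's theorem from game automata to the strictly more expressive \emph{staircase automata}, with the same complexity bound. We then prove that no further regular objective can be added: every regular language without a staircase automaton has an undetermined game on a finite arena. The proof is effective. From an arbitrary alternating automaton it produces, in doubly exponential time, either a staircase automaton or an undetermined game. We also show that Przybyłko's pattern is the only obstacle for open and for closed regular objectives, but not for all regular objectives.

All these results concern non-stochastic games and deterministic strategies. As in the two results that \cite{Prz14} proposes as first steps towards a characterisation (Theorem~2 and Lemma~4 there), players may make silent moves, which leave no mark in the outcome. Our determinacy results hold in particular without silent moves. The undetermined games that we construct use them.

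Three ingredients come from earlier work. The reduction to parity games follows the plan of \cite[Lemma~4]{Prz14}. Lemma~\ref{l:faithful} adapts to tree games the observation of Colcombet and Löding \cite{CL} that complementation produces guidable automata. The idea of letting one player of an auxiliary game write down the transitions of the desired automaton is used by Clemente and Skrzypczak \cite{CS} for separability by game automata. The new steps are the automaton model and the argument of Section~\ref{s:converse}, in which a path through the transitions of two automata gives a staircase and a cut gives an undetermined game.

\paragraph{Outline.}
Section~\ref{s:def} fixes the notation and defines staircase automata. Section~\ref{s:main} states the main theorem and explains the idea of its proof. Section~\ref{s:examples} compares staircase automata with game automata and with the local pattern. Section~\ref{s:parity} proves determinacy, and Section~\ref{s:converse} proves the converse and gives the algorithm. Section~\ref{s:end} lists what remains open.

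\section{Basic definitions}\label{s:def}

A bounded infinite sequence of natural numbers is \emph{winning} if the least number that occurs in it infinitely often is even. The components of a pair $\alpha$ are written $\alpha^0$ and $\alpha^1$.

\paragraph{Trees.}
Let $\Sigma$ be a finite non-empty alphabet and let $\flat\notin\Sigma$. A \emph{tree} is a function $t\colon\{0,1\}^*\to\Sigma\cup\{\flat\}$ in which all descendants of a \emph{blank} node, that is, a node labelled $\flat$, are blank. The set of trees is $\T$, and it carries the product topology. We write $\flat$ for the blank tree and $a(t_0,t_1)$ for the tree with root label $a\in\Sigma$ and subtrees $t_0,t_1$. An \emph{infinite branch} is an infinite path from the root through non-blank nodes.

A \emph{context} $C$ is a tree in which one subtree, all of whose proper ancestors are non-blank, is replaced by a hole. Filling the hole with $t$ gives $C[t]$. The \emph{quotients} of $L\subseteq\T$ are the sets $\{t: C[t]\in L\}$.

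\paragraph{Parity games.}
These are the usual turn-based games on graphs, with finitely many ranks. A player who cannot move loses. On any graph, each position is won by one of the players, and each player has a positional strategy that wins from all of his or her winning positions \cite{Zie}. A finite game of size $N$ with $d$ ranks can be solved, strategies included, in time $N^{O(d)}$ \cite{Zie}. Deciding its winner is in $\UPcoUP$ \cite{Jur}.

\paragraph{Tree games.}
An \emph{arena} $G$ has a possibly infinite set of vertices and an initial vertex $v_I$. Each vertex $v$ has successors $v0$ and $v1$, which may coincide. A vertex is either \emph{branching}, and then has a label $\lambda(v)\in\Sigma$, or \emph{silent}, and then belongs to Player~0 (she) or Player~1 (he).

A \emph{history} is a word $h\in\{0,1\}^*$, read as a path from $v_I$. A (deterministic) \emph{strategy} maps histories to directions in $\{0,1\}$. A pair of strategies defines a tree $t_h$ for every history $h$, as follows. Extend $h$ by the choices of the owners of the current vertices, until a history $h'$ that ends in a branching vertex $v$ is reached; possibly $h'=h$. Then $t_h=\lambda(v)(t_{h'0},t_{h'1})$. If no branching vertex is reached, then $t_h=\flat$. The \emph{outcome} is $t_\varepsilon$.

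A player \emph{forces} $K\subseteq\T$ if that player has a strategy all of whose outcomes are in $K$. The game $(G,L)$ is \emph{determined} if Player~0 forces $L$ or Player~1 forces $\T\setminus L$. The language $L$ \emph{guarantees determinacy} if $(G,L)$ is determined for every arena $G$.

In the notation of \cite{Prz14}, silent vertices are those labelled $\#$, and the payoff is $\chi_L\circ\mathcal P_\#$. That paper also allows a player's vertex $v$ to carry a letter $a$. Such a vertex produces a node labelled $a$ whose unchosen child is blank. We treat it as an abbreviation for a silent choice between two branching vertices labelled $a$, with successors $(v0,z)$ and $(z,v1)$, where $z$ is silent and $z0=z1=z$. This preserves choices and outcomes, and increases the size only linearly.

For a tree $t$, let $G_t$ be the arena whose branching vertices are the non-blank nodes of $t$ and whose silent vertices are the blank ones. Its only outcome is $t$.

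\paragraph{Tree automata.}
A \emph{nondeterministic tree automaton} (NTA) is a tuple $A=\langle Q,q_I,\delta,\rank,F\rangle$. Here $Q$ is finite, $q_I\in Q$, $\delta(q,a)\subseteq Q\times Q$ for $a\in\Sigma$, $\rank\colon Q\to\mathbb N$, and $F\subseteq Q$. An infinite sequence of states is \emph{accepting} if its sequence of ranks is winning.

A \emph{run} $\rho$ on $t$ assigns $q_I$ to the root and a state to each child of a non-blank node, so that $(\rho(u0),\rho(u1))\in\delta(\rho(u),t(u))$ for every non-blank $u$. It is \emph{accepting} if every state assigned to a blank node is in $F$ and the states along every infinite branch form an accepting sequence. The trees with an accepting run form the language $L(A)$, and such languages are \emph{regular}. An automaton that reads $\flat$ as an ordinary letter is put in this form by letting $F$ be the set of states that accept the blank tree.

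Alternating parity tree automata (ATAs) are defined as usual. A \emph{game automaton} is an ATA all of whose transitions have one of the forms $(0,p)$, $(1,r)$, $(0,p)\wedge(1,r)$, $(0,p)\vee(1,r)$. We use two standard translations.
\begin{itemize}
\item From an ATA one can compute in exponential time NTAs for its language and for the complement \cite{MS}.
\item A nondeterministic parity automaton on infinite words with $n$ states has an equivalent deterministic one with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ ranks. It is computable in time polynomial in $2^{\mathrm{poly}(n)}$ and the size of the alphabet \cite{Pit}.
\end{itemize}

\paragraph{Staircase automata.}
A \emph{listed automaton} is an NTA $A$ in which each $\delta(q,a)$ is given as a list
\[
(l_1,r_1),\ (l_2,r_2),\ \dots,\ (l_k,r_k).
\]
The length $k\ge0$ depends on $q$ and $a$, and repetitions are allowed. The \emph{shift} $A^{\sh}$ is the NTA with states $Q\cup\{*\}$ and initial state $q_I$ whose transitions from $q$ over $a$ are
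\[
(l_1,*),\ (l_2,r_1),\ \dots,\ (l_k,r_{k-1}),\ (*,r_k).
\]
Formally, they are the pairs $(l_{j+1},r_j)$ for $0\le j\le k$, where $r_0=l_{k+1}=*$. The fresh state $*$ has rank $0$ and the single transition $(*,*)$ over every letter. The rank of each $q\in Q$ is increased by one, and $F$ is replaced by $(Q\setminus F)\cup\{*\}$.

We call $A$ a \emph{staircase automaton} if $L(A)\cap L(A^{\sh})=\emptyset$. This condition does not mention arenas, and it is checked by one disjointness test. We shall see in Section~\ref{s:parity} that $L(A)\cup L(A^{\sh})=\T$ always holds. So staircase automata are the listed automata that are complemented by the shift.

\section{Objectives that guarantee determinacy}\label{s:main}

\begin{thm}\label{t:main}
For a regular language $L\subseteq\T$, the following are equivalent.
\begin{enumerate}
\item[(i)] $L$ guarantees determinacy.
\item[(ii)] The game $(G,L)$ is determined for every finite arena $G$.
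\item[(iii)] $L$ is recognised by a staircase automaton.
\end{enumerate}
If $A$ is a staircase automaton with $n$ states, then in every game $(G,L(A))$ the winner has a winning strategy with at most $n+1$ memory states. Given a finite arena $G$ and a staircase automaton $A$, the winner can be decided in $\UPcoUP$.
\end{thm}

The implication from (i) to (ii) is trivial. The implication from (iii) to (i) and the last two sentences are proved in Section~\ref{s:parity}. The implication from (ii) to (iii) is proved in Section~\ref{s:converse}. Here we describe the ideas.

One would like to play the tree game and the acceptance game of an automaton at the same time. The danger is that a strategy in the combined game may enter the same subgame in two different states, and then demand two different moves there. To avoid this, read a list of transitions as the formula
\[
(0,l_1)\wedge\Bigl((1,r_1)\vee\Bigl((0,l_2)\wedge\bigl((1,r_2)\vee\cdots\vee((0,l_k)\wedge(1,r_k))\cdots\bigr)\Bigr)\Bigr).
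\]
If Player~0 resolves all disjunctions, she can keep just the last left atom and the right atom that she chose, and these form a transition of $A$. If Player~1 resolves all conjunctions, he obtains in the same way a transition of $A^{\sh}$. Either player is left with one state for each subgame, and so has a genuine strategy in the tree game.

For the converse, we take suitable automata for $L$ and for its complement, and try to interleave their transitions into one sequence. Neighbours in the sequence must complement each other alternately on the left and on the right. Finding such a sequence is a path problem in a bipartite graph. If there is no path, there is a cut. The cut assigns a direction to every transition of both automata, and it lets us build a single arena on which each automaton is refuted by following these directions. An auxiliary infinite game takes care of the parity conditions.

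\section{Staircase languages and matching pennies}\label{s:examples}

We start with a syntactic condition that implies the staircase property and explains its name. Order the ranks by $1\sqsubset3\sqsubset5\sqsubset\cdots\sqsubset4\sqsubset2\sqsubset0$. If $(x_m)$ is winning, $(y_m)$ is bounded and $x_m\sqsubseteq y_m$ for all $m$, then $(y_m)$ is winning. Indeed, let $e=\liminf x_m$. Then infinitely many $y_m$ are even and at most $e$, while almost all odd $y_m$ exceed $e$.

\begin{proposition}\label{p:monotone}
Let $A$ be a listed automaton with a preorder $\preceq$ on its states such that:
\begin{enumerate}
\item[(a)] every list satisfies $l_1\succeq\dots\succeq l_k$ and $r_1\preceq\dots\preceq r_k$;
\item[(b)] if $p\preceq q$, then $\rank(p)\sqsubseteq\rank(q)$, $p\in F$ implies $q\in F$, and for every $(l,r)\in\delta(p,a)$ there is $(l',r')\in\delta(q,a)$ with $l\preceq l'$ and $r\preceq r'$.
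\end{enumerate}
Then $A$ is a staircase automaton.
\end{proposition}

\begin{proof}
Suppose that $\rho$ and $\rho'$ are accepting runs of $A$ and $A^{\sh}$ on the same tree. Starting at the root, we build a path of nodes $u$ with $\rho'(u)\ne*$ and $\rho(u)\preceq\rho'(u)$.

Let $u$ be such a node, and suppose it is non-blank. By (b), the list of $\rho'(u)$ has an entry $(l_i,r_i)$ with $\rho(u0)\preceq l_i$ and $\rho(u1)\preceq r_i$. The run $\rho'$ uses some pair $(l_{j+1},r_j)$ at $u$. If $j<i$, then $l_i\preceq l_{j+1}$ and we go to $u0$. If $j\ge i$, then $r_i\preceq r_j$ and we go to $u1$.

If the path reaches a blank node $u$, then $\rho(u)\in F$, and so $\rho'(u)\in F$. If the path is infinite, then the states of $\rho'$ along it form an accepting sequence of $A$. In both cases $\rho'$ is not an accepting run of $A^{\sh}$.
\end{proof}

Let $\Thin$ be the set of trees with at most countably many infinite branches.

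\begin{proposition}\label{p:game}
Every game automaton has an equivalent staircase automaton with one more state. The language $\Thin$ is recognised by a staircase automaton with two states, but by no game automaton.
\end{proposition}

\begin{proof}
Given a game automaton, add a state $\top$ of rank $0$ with the list $(\top,\top)$. Let $F$ consist of $\top$ and the states that accept the blank tree. Replace $(0,p)$, $(1,r)$ and $(0,p)\wedge(1,r)$ by the one-element lists $(p,\top)$, $(\top,r)$ and $(p,r)$. Replace $(0,p)\vee(1,r)$ by the list $(\top,r),(p,\top)$. Accepting runs of this automaton correspond to winning strategies in the acceptance game. Proposition~\ref{p:monotone} applies, with $p\preceq q$ if and only if $q\in\{p,\top\}$.

For $\Thin$, take states $1\preceq2$ with ranks $1$ and $2$, both in $F$, and let every list be $(2,1),(1,2)$. Proposition~\ref{p:monotone} applies again. A run selects one child of each non-blank node, namely the one in state $2$. It is accepting if and only if every infinite branch eventually follows the selected children. (Such selections are the skeletons of \cite{BIS}.) In that case each infinite branch is determined by a finite prefix, so the tree is in $\Thin$. Conversely, enumerate the infinite branches of a tree in $\Thin$. At each node that lies on an infinite branch, select the direction of the first branch through that node. Each branch eventually leaves all earlier ones, so the resulting run is accepting.

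Suppose that a state $q$ of a game automaton recognises $\Thin$, and fix a letter $a$. The transition from $q$ over $a$ must define the set $\Thin\times\Thin$ of pairs of subtrees. This set is non-empty and contains no set of the form $\{t\}\times\T$ or $\T\times\{t\}$. So the transition is a conjunction, and both of its states recognise $\Thin$. By induction, the automaton uses only conjunctions on the full binary tree labelled $a$. The states along each branch form an accepting sequence, because the tree consisting of that branch alone is in $\Thin$. So the full tree is accepted from $q$, which is a contradiction.
\end{proof}

The set $F$ in the first part of this proof is found by solving one parity game for each state, and $\UPcoUP$ is closed under polynomial-time Turing reductions. Hence Theorem~\ref{t:main} contains Theorem~1 of \cite{Prz14}, including its complexity bound.

We turn to the local pattern. Say that $L$ \emph{contains matching pennies} if there are a context $C$, a letter $a$ and trees $s,s',t,t'$ with
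\[
C[a(s,t)],\ C[a(s',t')]\in L\qquad\text{and}\qquad C[a(s,t')],\ C[a(s',t)]\notin L .
\]
Such a language does not guarantee determinacy: as in \cite[Theorem~2]{Prz14}, let Player~0 choose between $s$ and $s'$ while Player~1 chooses between $t$ and $t'$. The converse holds at the first level of the Borel hierarchy and fails at the second. The positive part covers all regular languages of finite trees, since these are open.

\begin{thm}\label{t:local}
An open or closed regular language guarantees determinacy if and only if it does not contain matching pennies. There is a regular $G_\delta$ language that neither contains matching pennies nor guarantees determinacy.
\end{thm}

\begin{proof}
Both properties are invariant under complementation. For the first statement it therefore suffices to consider a closed regular $L$ without matching pennies. Each quotient of $L$ is a union of languages of states of a fixed NTA for $L$, so there are finitely many quotients. Fix an arena. For a vertex $v$ and a quotient $K$, call $(v,K)$ \emph{safe} if Player~1 does not force $\T\setminus K$ from $v$. In that case $K\neq\emptyset$.

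Let $(v,K)$ be safe, where $v$ is branching and has label $a$. We claim that there are safe pairs $(v0,K_0)$ and $(v1,K_1)$ with $a(K_0,K_1)\subseteq K$. The sets $R_t=\{s:a(s,t)\in K\}$ are quotients of $L$. As $L$ does not contain matching pennies, they form a finite chain. The largest of them is safe at $v0$, since otherwise $(v,K)$ would not be safe. Let $K_0$ be the least one that is safe at $v0$, and let $K^-$ be the union of the smaller ones, which may be empty. Player~1 forces $\T\setminus K^-$ from $v0$. Choose $s\in K_0\setminus K^-$ and put
\[
K_1=\{t:a(s,t)\in K\}=\{t:K_0\subseteq R_t\}.
\]
Then $K_1$ is a quotient and $a(K_0,K_1)\subseteq K$. For $t\notin K_1$ we have $R_t\subseteq K^-$. So if Player~1 forced $\T\setminus K_1$ from $v1$, he would force $\T\setminus K$ from $v$. This proves the claim.

Now let $(v,K)$ be safe with $v$ silent. Consider the turn-based game from $v$ that stops at the first branching vertex $w$. Player~0 wins it if $(w,K)$ is safe, or if it never stops and $\flat\in K$. This is a reachability or safety game, so it is determined. A win for Player~1 would let him force $\T\setminus K$ from $v$. Hence Player~0 wins it.

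If $(v_I,L)$ is not safe, then Player~1 wins the tree game. Otherwise Player~0 carries a quotient along each history, updates it at branching vertices by the claim, and plays the strategies above in between. Let $t$ be an outcome. The root and the children of its non-blank nodes receive non-empty quotients $K_u$, with $K_\varepsilon=L$. They satisfy $t(u)(K_{u0},K_{u1})\subseteq K_u$ at non-blank nodes and $\flat\in K_u$ at blank ones. Replace the subtree at each such node $u$ of depth $m$ by a member of $K_u$. The result is a tree in $L$ that agrees with $t$ at all depths less than $m$. Since $L$ is closed, $t\in L$.

For the second statement, let $\Sigma=\{a,b\}$ and
\[
L_\infty=\{t: t(0^m10)=t(0^m11)\ne\flat\text{ for infinitely many }m\}.
\]
This is a regular $G_\delta$ set. Changing the right subtree of one node affects at most one $m$, and hence never affects membership. So $L_\infty$ does not contain matching pennies. Take an arena that generates all nodes $0^m$ and $0^m1$, lets Player~0 choose the label of a leaf at $0^m10$, and lets Player~1 choose the label of a leaf at $0^m11$. A strategy of either player amounts to a word in $\{a,b\}^\omega$. Player~1 defeats a given word by playing its opposite, and Player~0 defeats a given word by copying it.
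\end{proof}

\section{Reduction to parity games}\label{s:parity}

For an arena $G$, an NTA $A$ and $i\in\{0,1\}$, we define a turn-based game $G\times_iA$. It starts in $(v_I,q_I)$ and proceeds from a position $(v,q)$ as follows.
\begin{itemize}
\item If $v$ is silent, its owner chooses a direction $d$, and the play moves to $(vd,q)$.
\item If $v$ is branching, Player~$i$ chooses $\alpha\in\delta(q,\lambda(v))$. The opponent then chooses a direction $d$, and the play moves to $(vd,\alpha^d)$.
\end{itemize}
An infinite play is \emph{$A$-accepting} in two cases. Either it visits infinitely many branching positions and their states form an accepting sequence, or it eventually stays in silent positions with a state in $F$. Player~$i$ wins exactly the $A$-accepting infinite plays.

This is a parity condition. Take an even $N$ above all ranks of $A$. Give a branching position $(v,q)$ the rank of $q$. Give a silent position $(v,q)$ the rank $N$ if $q\in F$, and $N+1$ otherwise. Give all intermediate positions the rank $N+2$.

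\begin{lemma}\label{l:sound}
If Player~$i$ wins $G\times_iA$, then Player~$i$ forces $L(A)$ in $G$ by a strategy whose memory states are the states of $A$.
\end{lemma}

\begin{proof}
Fix a positional winning strategy. In $G$, Player~$i$ remembers a state $q$, initially $q_I$. At a silent vertex $v$ of Player~$i$, the move is the one prescribed at $(v,q)$. At a branching vertex $v$, the positional strategy prescribes a transition $\alpha$, and the memory in direction $d$ becomes $\alpha^d$.

In any outcome, the memory states form a run of $A$. Each infinite branch of the outcome, and each path that ends at its first blank node, comes from a play of $G\times_iA$ consistent with the positional strategy. That play is $A$-accepting, so the run is accepting.
\end{proof}

\begin{lemma}\label{l:parity}
For every arena $G$ and listed automaton $A$ there is a parity game $H$ such that:
\begin{enumerate}
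\item[(a)] if Player~0 wins $H$, then she wins $G\times_0A$;
\item[(b)] if Player~1 wins $H$, then he wins $G\times_1A^{\sh}$.
\end{enumerate}
If $G$ is finite, then $H$ has size $O(|G|\cdot|A|)$ and can be constructed in polynomial time.
\end{lemma}

\begin{proof}
The game $H$ differs from $G\times_0A$ only at branching positions $(v,q)$. Let $(l_1,r_1),\dots,(l_k,r_k)$ be the list for $q$ and $\lambda(v)$. The players go through rounds $j=1,\dots,k$. In round $j$, Player~1 either exits to $(v0,l_j)$ or passes. If he passes, Player~0 either exits to $(v1,r_j)$ or passes. If nobody exits in any round, Player~0 loses. She wins exactly the $A$-accepting infinite plays. The bounds on size and time are clear.

(a) Fix a positional winning strategy of Player~0 in $H$. In $G\times_0A$ she copies it at silent positions, and she maintains a play of $H$ that is consistent with it and visits the same pairs $(v,q)$. At a branching position her strategy exits in some round, since otherwise Player~1 would win by always passing. Let $j$ be the first such round. She chooses $(l_j,r_j)$. Against her strategy in $H$, Player~1 can reach $(v0,l_j)$ by exiting first in round $j$, and he can reach $(v1,r_j)$ by always passing. So the play of $H$ can be extended whichever direction he chooses. The resulting play is therefore $A$-accepting.

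(b) Fix a positional winning strategy of Player~1 in $H$, and let him simulate it in the same way. At a branching position, let $j\in\{0,\dots,k\}$ be the number of rounds in which he passes before his first exit, with $j=k$ if he never exits. He chooses the transition $(l_{j+1},r_j)$ of $A^{\sh}$. If $j<k$, Player~0 can reach $(v0,l_{j+1})$ in $H$ by always passing. If $j>0$, she can reach $(v1,r_j)$ by exiting first in round $j$.

So the simulation continues unless the state $*$ is entered, and in that case every continuation is $A^{\sh}$-accepting. If $*$ is never entered, the play is not $A$-accepting. By the definition of the ranks and of $F$ in the shift, it is then $A^{\sh}$-accepting.
\end{proof}

By Lemmas~\ref{l:sound} and~\ref{l:parity} and the determinacy of $H$, in every arena Player~0 forces $L(A)$ or Player~1 forces $L(A^{\sh})$. For the arenas $G_t$ this gives
\begin{equation}\label{e:cover}
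L(A)\cup L(A^{\sh})=\T\qquad\text{for every listed automaton }A.
\end{equation}
If $A$ is a staircase automaton, then $L(A^{\sh})=\T\setminus L(A)$. The winner of $H$ thus wins $(G,L(A))$, using the states of $A$ or of $A^{\sh}$ as memory. This proves that (iii) implies (i) in Theorem~\ref{t:main}, and it proves the bounds on memory and complexity.

\section{Constructing staircase automata}\label{s:converse}

The converse of Lemma~\ref{l:sound} can fail, because an automaton may have to guess the future moves of the opponent. Call an NTA $A$ \emph{faithful} if, for every arena $G$ and every $i$, Player~$i$ wins $G\times_iA$ whenever Player~$i$ forces $L(A)$ in $G$. The classical complementation construction \cite{GH} gives faithful automata, for the same reason that it gives guidable ones \cite{CL}. We include the proof because our arenas have silent moves and may be infinite.

\begin{lemma}\label{l:faithful}
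From an NTA $B$ with $n$ states one can compute, in exponential time, a faithful NTA $A$ for $\T\setminus L(B)$ with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ ranks.
\end{lemma}

\begin{proof}
A \emph{selector} for a letter $a$ is a function $f$ that assigns a direction to each pair $(p,\alpha)$ with $\alpha\in\delta_B(p,a)$. Put $R(f,d)=\{(p,\alpha^d): f(p,\alpha)=d\}$. A \emph{trace} of a finite or infinite sequence $R_1R_2\cdots$ of relations on $Q_B$ is a sequence $p_0p_1\cdots$ that starts in the initial state of $B$ and satisfies $(p_{m-1},p_m)\in R_m$ for each $R_m$.

By determinisation and complementation, there is a deterministic parity word automaton $D$, within the stated bounds, that accepts the infinite sequences of relations with no accepting trace. After a product with the subset construction, the state $s$ reached on a finite sequence determines the set $S(s)$ of last states of its traces.

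The automaton $A$ has the states, initial state and ranks of $D$. Its transitions from $s$ over $a$ are the pairs
\[
\bigl(\delta_D(s,R(f,0)),\ \delta_D(s,R(f,1))\bigr),\qquad f\text{ a selector for }a.
\]
We put $s\in F_A$ if and only if $S(s)\cap F_B=\emptyset$.

First, $L(A)\cap L(B)=\emptyset$. Suppose that both automata have accepting runs on one tree. At each non-blank node, fix a selector that gives the transition used by $A$. Starting at the root, follow the directions that these selectors assign to the transitions used by $B$. The states of $B$ along this path form a trace of the sequence read by $D$. If the path is infinite, this trace is accepting. If the path reaches a blank node, the trace ends in $F_B$. In both cases the run of $A$ is not accepting.

Second, suppose that Player~$i$ forces $\T\setminus L(B)$ in $G$ by a strategy $\sigma$. We show that Player~$i$ wins $G\times_iA$. Let $G^\sigma$ be the unfolding of $G$, whose vertices are histories, modified so that both successors of a history $h$ of Player~$i$ are $h\sigma(h)$. No outcome of $G^\sigma$ is in $L(B)$. By Lemma~\ref{l:sound}, Player~$1-i$ does not win $G^\sigma\times_{1-i}B$. So Player~$i$ has a positional winning strategy $\tau$ in that game. At each branching history $h$, the strategy $\tau$ answers a state and a transition of $B$ with a direction. It thus defines a selector $f_h$.

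In $G\times_iA$, let Player~$i$ follow $\sigma$ at silent vertices and choose the transition given by $f_h$ at a branching history $h$. Consider a resulting play. Let $h_1,h_2,\dots$ be its branching histories and $d_1,d_2,\dots$ the directions taken at them. The states of $A$ in this play form the run of $D$ on $R(f_{h_1},d_1)R(f_{h_2},d_2)\cdots$. Every trace of this sequence gives a play of $G^\sigma\times_{1-i}B$ along the same path that is consistent with $\tau$, and hence not $B$-accepting. So if the sequence is infinite, it has no accepting trace. If it is finite, none of its traces ends in $F_B$. In both cases the play of $G\times_iA$ is $A$-accepting.

Applying the second part and Lemma~\ref{l:sound} to the arenas $G_t$ gives $\T\setminus L(B)\subseteq L(A)$. So $L(A)=\T\setminus L(B)$, and the second part says that $A$ is faithful.
\end{proof}

Fix a regular language $L$, a faithful NTA $A_0$ for $L$, and a faithful NTA $A_1$ for $\T\setminus L$. We index their components by $0$ and $1$.

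We pad both automata. Add a state $\top$ that has rank $0$, belongs to $F_i$ and has the transition $(\top,\top)$ over every letter. Add a state $\bot$ that has rank $1$ and does not belong to $F_i$. Then give every state, including $\top$ and $\bot$, the transitions $(\bot,\top)$ and $(\top,\bot)$ over every letter. A non-blank node in state $\bot$ has a child in state $\bot$, so no accepting run uses $\bot$. The languages are therefore unchanged. The automata remain faithful, since all old transitions are still available.

\paragraph{The sorting game.}
Let $p\in Q_0$, $q\in Q_1$ and $a\in\Sigma$. A \emph{zigzag} for $(p,q,a)$ is a sequence
\[
\beta_0,\ \alpha_1,\ \beta_1,\ \dots,\ \alpha_k,\ \beta_k\qquad(1\le k\le|\delta_0(p,a)|)
\]
with all $\alpha_j\in\delta_0(p,a)$, all $\beta_j\in\delta_1(q,a)$, $\beta_0=(\bot,\top)$ and $\beta_k=(\top,\bot)$. Its \emph{corners} are the following elements of $Q_0\times Q_1$:
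\[
x_j=(\alpha_j^0,\beta_{j-1}^0)\quad\text{and}\quad y_j=(\alpha_j^1,\beta_j^1)\qquad(1\le j\le k).
\]

The \emph{sorting game} is played by Sorter (she) and Builder (he). Its positions are the pairs in $Q_0\times Q_1$, and it starts in the pair of initial states. At $(p,q)$, Builder has two options.
\begin{itemize}
\item He may stop. Then Sorter wins if and only if $p\in F_0$ or $q\in F_1$.
\item He may name a letter $a$. Then Sorter presents a zigzag for $(p,q,a)$, and Builder picks one of its corners as the next position.
\end{itemize}
Sorter wins an infinite play $(p_0,q_0)(p_1,q_1)\cdots$ if and only if $p_0p_1\cdots$ is accepting in $A_0$ or $q_0q_1\cdots$ is accepting in $A_1$.

Sorter can win once the position $(\top,\bot)$ is reached. She always presents the zigzag $(\bot,\top),(\top,\top),(\top,\bot)$, both of whose corners are $(\top,\bot)$.

Let $M$ be a deterministic parity word automaton for Sorter's condition on infinite plays. A \emph{configuration} is a position together with the state of $M$ reached on the positions visited so far. We write $c\cdot x$ for the configuration that follows $c$ when the corner $x$ is picked. Played on configurations, the sorting game is a finite parity game, so one of the players has a positional winning strategy. The next two lemmas treat the two cases.

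\begin{lemma}\label{l:sorter}
If Sorter wins the sorting game, then $L$ is recognised by a staircase automaton.
\end{lemma}

\begin{proof}
Fix a positional winning strategy of Sorter. We define a listed automaton $S$. Its states are the configurations that occur in plays consistent with this strategy, and its initial state is the initial configuration. A configuration $c$ with position $(p,q)$ has the rank of $p$, and $c\in F_S$ if and only if $p\in F_0$. Its list over $a$ is
\[
(c\cdot x_1,\,c\cdot y_1),\ \dots,\ (c\cdot x_k,\,c\cdot y_k),
\]
where $x_j,y_j$ are the corners of the zigzag with which Sorter answers $a$ at $c$.

Projecting the $j$-th entry to $Q_0$ gives $\alpha_j$. So accepting runs of $S$ project to accepting runs of $A_0$, and $L(S)\subseteq L$.

Now project the states of $S^{\sh}$ to $Q_1$, sending $*$ to $\top$. For $0<j<k$, the transition $(c\cdot x_{j+1},c\cdot y_j)$ projects to $(\beta_j^0,\beta_j^1)=\beta_j$. The transitions $(c\cdot x_1,*)$ and $(*,c\cdot y_k)$ project to $(\bot,\top)=\beta_0$ and $(\top,\bot)=\beta_k$. So an accepting run of $S^{\sh}$ projects to a run of $A_1$. We check that this run is accepting. A path that enters $*$ stays in $\top$ after projection, so it satisfies the acceptance condition. Every other path is a play consistent with Sorter's strategy.
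\begin{itemize}
\item If the path is an infinite branch, its sequence of $Q_0$-components is not accepting, because the shift raises ranks by one. Since Sorter wins the play, the sequence of $Q_1$-components is accepting.
\item If the path reaches a blank node in position $(p,q)$, then $p\notin F_0$. Since Builder could stop there, $q\in F_1$.
\end{itemize}
Hence $L(S^{\sh})\subseteq\T\setminus L$. So $S$ is a staircase automaton, and \eqref{e:cover} gives $L(S)=L$.
\end{proof}

\begin{lemma}\label{l:builder}
If Builder wins the sorting game, then $(G,L)$ is not determined for some finite arena $G$.
\end{lemma}

The proof has three steps. We extract cuts from Builder's strategy, assemble an arena from them, and show that neither player wins on it.

\begin{proof}
Fix a positional winning strategy of Builder. Let $W$ be the set of configurations that occur in plays consistent with it. No configuration in $W$ has position $(\top,\bot)$.

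\emph{The cuts.} Let $c\in W$ have position $(p,q)$, and suppose that Builder names the letter $a$ at $c$. Call a pair in $Q_0\times Q_1$ \emph{available} if his strategy picks it at $c$ in reply to at least one zigzag. The pair $(\top,\bot)$ is not available. We claim that there are partitions $\delta_0(p,a)=X_0\cup X_1$ and $\delta_1(q,a)=Y_0\cup Y_1$ into non-empty sets such that
\begin{equation}\label{e:cut}
(\alpha^d,\beta^d)\text{ is available whenever }d\in\{0,1\},\ \alpha\in X_d\text{ and }\beta\in Y_d.
\end{equation}

Form a directed graph on the disjoint union of $\delta_0(p,a)$ and $\delta_1(q,a)$. For $\alpha\in\delta_0(p,a)$ and $\beta\in\delta_1(q,a)$, put an edge $\beta\to\alpha$ if $(\alpha^0,\beta^0)$ is not available, and an edge $\alpha\to\beta$ if $(\alpha^1,\beta^1)$ is not available. Let $\beta_-=(\bot,\top)$ and $\beta_+=(\top,\bot)$, both taken in $\delta_1(q,a)$. A shortest path from $\beta_-$ to $\beta_+$ would be a zigzag with no available corner. This is impossible, since Builder has a reply to every zigzag. So the set $Z$ of vertices reachable from $\beta_-$ does not contain $\beta_+$. Put
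\[
X_0=\delta_0(p,a)\setminus Z,\quad X_1=\delta_0(p,a)\cap Z,\quad
Y_0=\delta_1(q,a)\cap Z,\quad Y_1=\delta_1(q,a)\setminus Z.
\]
No edge leaves $Z$, so there is no edge from $Y_0$ to $X_0$ and none from $X_1$ to $Y_1$. This is \eqref{e:cut}.

We have $\beta_-\in Y_0$ and $\beta_+\in Y_1$. The transition $(\top,\bot)$ of $A_0$ lies in $X_1$, since otherwise \eqref{e:cut} applied to it and $\beta_-$ would make $(\top,\bot)$ available. In the same way, using $\beta_+$, the transition $(\bot,\top)$ of $A_0$ lies in $X_0$. So all four sets are non-empty, and the claim holds.

\emph{The arena.} The arena $G$ has a vertex $v_c$ for each $c\in W$, and it starts at the vertex of the initial configuration. If Builder stops at $c$, then $v_c$ is silent and both its successors are $v_c$. If he names $a$, then $v_c$ is a branching vertex labelled $a$. With the partitions found for $c$, its successor in direction $d$ begins the following silent phase:
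\begin{center}
Player~0 chooses $\beta\in Y_d$, then Player~1 chooses $\alpha\in X_d$, and the play moves to $v_{c\cdot(\alpha^d,\beta^d)}$.
\end{center}
By \eqref{e:cut}, the new configuration is in $W$. Each choice is from a finite non-empty set, and is implemented by a finite binary tree of silent vertices. So $G$ is finite.

Also by \eqref{e:cut}, the configurations along any infinite path of $G$ from the initial vertex form a play consistent with Builder's strategy. Hence every such path has one of two forms:
\begin{enumerate}
\item[(1)] it passes through infinitely many branching vertices, and neither its sequence of $Q_0$-components nor its sequence of $Q_1$-components is accepting;
\item[(2)] it ends in a silent loop at a position $(p,q)$ with $p\notin F_0$ and $q\notin F_1$.
\end{enumerate}

\emph{Neither player wins.} In $G\times_0A_0$, Player~1 can ensure that the state of the automaton at each vertex $v_c$ is the $Q_0$-component of $c$. This holds initially. When Player~0 chooses a transition $\alpha$ at $v_c$, he takes the direction $d$ with $\alpha\in X_d$. In the silent phase that follows he chooses this same $\alpha$. Whichever $\beta$ Player~0 has chosen, the play arrives at $v_{c\cdot(\alpha^d,\beta^d)}$ in state $\alpha^d$. By (1) and (2), the play is not $A_0$-accepting. So Player~0 does not win $G\times_0A_0$. As $A_0$ is faithful, she does not force $L$.

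In $G\times_1A_1$, Player~0 can ensure that the state at each $v_c$ is the $Q_1$-component of $c$. When Player~1 chooses a transition $\beta$, she takes the direction $d$ with $\beta\in Y_d$, and chooses this $\beta$ in the silent phase. Whichever $\alpha$ he then chooses, the play arrives at $v_{c\cdot(\alpha^d,\beta^d)}$ in state $\beta^d$. By (1) and (2), the play is not $A_1$-accepting. As $A_1$ is faithful, Player~1 does not force $\T\setminus L$.
\end{proof}

If (ii) holds, then Builder does not win the sorting game by Lemma~\ref{l:builder}, and Lemma~\ref{l:sorter} gives (iii). This completes the proof of Theorem~\ref{t:main}.

Decidability of (i), and its equivalence with (ii), can also be derived from Rabin's theorems by coding unfolded arenas as trees. The sorting game gives the following bounds, and it constructs the staircase automaton.

\begin{corollary}\label{c:decide}
Given NTAs for both $L$ and $\T\setminus L$, one can decide in exponential time whether $L$ guarantees determinacy. Within the same time one can compute either a staircase automaton for $L$ or a finite arena $G$ such that $(G,L)$ is not determined. Given only an NTA or an ATA for $L$, the same can be done in doubly exponential time, and the decision problem is $\mathrm{EXPTIME}$-hard.
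\end{corollary}

\begin{proof}
Let $n$ be the total size of the two NTAs. By Lemma~\ref{l:faithful}, $A_0$ and $A_1$ have size $2^{\mathrm{poly}(n)}$ and $\mathrm{poly}(n)$ ranks. Sorter's condition is recognised by a nondeterministic word automaton with $\mathrm{poly}(n)$ states, which guesses a component and stores its current rank. So $M$ has $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ ranks.

There may be doubly exponentially many zigzags, so we let Sorter present a zigzag one transition at a time. A counter enforces the bound on its length, and she announces which transition is the last. After each transition other than $\beta_0$, Builder either picks the corner formed by the last two transitions or waits. He may not wait after the last one. A position now stores a configuration, a letter, two transitions, the counter and a constant amount of control information. We obtain a parity game of size $2^{\mathrm{poly}(n)}$ with $\mathrm{poly}(n)$ ranks, which can be solved in exponential time.

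A positional winning strategy in this game gives one for the same player in the sorting game. Sorter presents the zigzag that she would produce if Builder kept waiting. Builder reads a zigzag from left to right and picks the first corner at which he would not wait. In the latter case the available pairs are computed by graph reachability. So the constructions of Lemmas~\ref{l:sorter} and~\ref{l:builder} take exponential time. If only an NTA or an ATA for $L$ is given, computing the two NTAs first costs one more exponential.

For the lower bound we reduce from the universality problem for NTAs, which is $\mathrm{EXPTIME}$-hard \cite{Sei}. Let $B$ be an NTA over an alphabet with distinct letters $a,b$. Write $\hat a=a(\flat,\flat)$ and $\hat b=b(\flat,\flat)$. The language
\[
L_B=\bigl\{a(t_0,t_1): t_0\in L(B)\text{ or }t_1\in\{a(\hat a,\hat a),\,a(\hat b,\hat b)\}\bigr\}
\]
has an NTA of size polynomial in $|B|$. If $L(B)=\T$, then $L_B$ only tests the root label, and it guarantees determinacy by Proposition~\ref{p:game} and Theorem~\ref{t:main}. If some $t_0$ is not in $L(B)$, then $L_B$ contains matching pennies in the context $a(t_0,\cdot)$.
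\end{proof}

\section{Conclusions and future work}\label{s:end}

For non-stochastic tree games with silent moves, staircase automata recognise exactly the regular objectives that guarantee determinacy under deterministic strategies. They extend game automata strictly, and they keep finite memory strategies and the polynomial reduction to parity games.

Several questions remain. For a single input automaton, Corollary~\ref{c:decide} leaves a gap between $\mathrm{EXPTIME}$ and $2\mathrm{EXPTIME}$. We have not determined which languages have automata of the ordered form in Proposition~\ref{p:monotone}. For the games of \cite{Prz14} in which no vertex is labelled $\#$, we have proved only that the staircase condition is sufficient.

Finally, the answer for stochastic games must be different. Let $\Sigma=\{1,\dots,6\}$, and let $L$ consist of the trees in which $t(0)$ and $t(1)$ are non-blank and $t(0)>t(1)$. By Theorem~\ref{t:local}, $L$ guarantees determinacy. Now let Player~0 choose the left label to be either $3$ or a uniformly random element of $\{1,5\}$. Independently, let Player~1 choose the right label to be either $4$ or a uniformly random element of $\{2,6\}$. The winning probabilities of Player~0 are
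\[
\begin{pmatrix}0&1/2\\ 1/2&1/4\end{pmatrix},
\]
so the lower and upper values under deterministic strategies are $1/4$ and $1/2$. It would be interesting to know which staircase languages still guarantee determinacy when random vertices are allowed.

\begin{thebibliography}{99}

\bibitem{BIS} M.~Bojańczyk, T.~Idziaszek, M.~Skrzypczak. Regular languages of thin trees. \emph{STACS} 2013.

\bibitem{BBL} B.~Bordais, P.~Bouyer, S.~Le~Roux. From local to global determinacy in concurrent graph games. \emph{FSTTCS} 2021. arXiv:2107.04081.

\bibitem{CS} L.~Clemente, M.~Skrzypczak. Deterministic and game separability for regular languages of infinite trees. \emph{ICALP} 2021. arXiv:2105.01137.

\bibitem{CL} T.~Colcombet, C.~Löding. The non-deterministic Mostowski hierarchy and distance-parity automata. \emph{ICALP} 2008.

\bibitem{DFM} J.~Duparc, A.~Facchini, F.~Murlak. Definable operations on weakly recognizable sets of trees. \emph{FSTTCS} 2011.

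\bibitem{GH} Y.~Gurevich, L.~Harrington. Trees, automata, and games. \emph{STOC} 1982, 60--65.

\bibitem{Jur} M.~Jurdziński. Deciding the winner in parity games is in UP $\cap$ co-UP. \emph{Information Processing Letters} 68(3), 1998.

\bibitem{Mio} M.~Mio. \emph{Game semantics for probabilistic $\mu$-calculi}. PhD thesis, University of Edinburgh, 2012.

\bibitem{MS} D.~E.~Muller, P.~E.~Schupp. Simulating alternating tree automata by nondeterministic automata. \emph{Theoretical Computer Science} 141, 1995.

\bibitem{Pit} N.~Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem{Prz14} M.~Przybyłko. Tree games with regular objectives. \emph{GandALF} 2014. arXiv:1408.6477.

\bibitem{Prz19} M.~Przybyłko. \emph{Stochastic games and their complexities}. PhD thesis, University of Warsaw and University of New Caledonia, 2019.

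\bibitem{PS} M.~Przybyłko, M.~Skrzypczak. On the complexity of branching games with regular conditions. \emph{MFCS} 2016, LIPIcs 58, 78:1--78:14.

\bibitem{Sei} H.~Seidl. Deciding equivalence of finite tree automata. \emph{SIAM Journal on Computing} 19(3), 1990.

\bibitem{Zie} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200, 1998.

\end{thebibliography}

\end{document}
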